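# AN EXACT LAW FOR SEPARABLE PROGRAMMING ON A RANDOMLY SHIFTED MESH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separable programming replaces each term of a separable convex objective by its piecewise-linear interpolant on a mesh of width $\delta$. We prove that if the mesh of each variable is shifted independently and uniformly at random, then the solution has exactly the distribution of the solution of a nonlinear problem. In that problem each term is averaged over one mesh interval and its argument is perturbed by uniform noise. This holds for arbitrary convex terms and any closed convex feasible set, provided that solutions exist and ties are broken by minimum norm. For a least-squares objective in $n$ variables under equality constraints, the solution of the linear program is therefore unbiased. Its largest coordinate error is $O(\delta\sqrt{\log n})$ with high probability, whereas a fixed mesh can err by order $\delta\sqrt n$. Its optimal basis has an exact determinantal law, and on a connected network it is a uniform spanning tree.

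The law leads to a trust region method that computes a Euclidean projection to accuracy $\epsilon$ with a number of linear programs polylogarithmic in $n/\epsilon$, each having only two segments per variable. This bound holds with high probability for the projection of any point onto any affine set, and for the projection of a uniformly random point of the unit cube onto any polytope in that cube. Randomization is essential. When the constraints are accessible only through the subproblems, every deterministic method with $s$ segments per variable needs $\Omega(n^{1/(2s+1)})$ linear programs, already for affine sets and constant accuracy.

## 1. Introduction

A piecewise-linear model of a convex objective allows a nonlinear problem to be attacked with a linear programming code, without disturbing the structure of the constraints. The method of [Chen and Meyer 86] builds such a model on a uniform mesh and uses a rectangular trust region to keep the number of segments small. Its authors place the accuracy of these models between that of linear and quadratic models. This paper asks how close to the quadratic model one can come with a limited number of segments.

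The obstacle is that interpolation errors in different variables can reinforce one another, so that the error in a single variable grows with the dimension. One might hope to prevent this by shifting the meshes at random. The solution depends on all of the shifts, however, so there is no evident reason why the errors at the solution should behave like independent noise. Our main result is that they do, exactly. More generally, the distribution of the minimizer of a convex problem with independent random separable terms is determined by the distributions of their slopes at single points (Theorem 3.1). It is irrelevant whether the slopes form staircases or smooth curves.

For least-squares objectives this gives a proximity theorem without subdeterminants (Theorem 3.5). Under equality constraints it also comes with an exact law for the optimal basis (Theorem 3.6). Proximity in turn yields a two-segment trust region method for computing projections (Theorem 4.2). The method needs polylogarithmically many subproblems if the constraints are equations, and also for arbitrary polytopes in the unit cube if the point to be projected is uniformly random. In the first case no deterministic black-box method with a fixed number of segments can match it (Theorem 5.3).

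For worst-case data with $m$ inequality constraints, our bound carries a factor of order $\sqrt m$. The results assume exact real arithmetic and exact solution of the subproblems. They count subproblems rather than running time, and no computational tests are reported.

## 2. A Separable Problem

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $f_j:R\to R$ be convex. We consider

$$\min \sum_{j=1}^n f_j(x_j)\quad s.t.\quad x\in\Omega. \tag{SP}$$

The scaled separable subproblems of [Chen and Meyer 86] have this form. An important special case is the projection problem

$$\min f(x):=\tfrac12\|x-g\|^2\quad s.t.\quad x\in\Omega. \tag{PP}$$

Positive weights on the squares may be removed by rescaling the variables. We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto $\Omega$.
- $x^*:=\Pi(g)$ and $f^*:=f(x^*)$.
- The *rank* of $\Omega$ is its dimension minus the dimension of its lineality space [Rockafellar 70]. A polyhedron defined by any number of equations and $m$ inequalities has rank at most $m$.
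- An *$s$-segment function* is a sum $\sum_j\phi_j(x_j)$ in which each $\phi_j$ is convex, is finite exactly on a compact interval, and consists there of at most $s$ linear pieces.

An *$s$-segment subproblem* is the minimization of such a function over $\Omega$. For polyhedral $\Omega$ it is a linear program with a rectangular trust region and $s$ copies of each column.

Two-segment methods go back to [Meyer 79]. The proximity theorem of [Hochbaum and Shanthikumar 90] applies to every separable convex objective over a polyhedron with an integer constraint matrix. It bounds the error by $O(n\Delta\delta)$ in the maximum norm, where $\Delta$ is the largest subdeterminant, and leads to a scaling method with $O(n\Delta)$ segments per variable. A polynomial method for general matrices, based on auxiliary linear systems, is given in [Chubanov 16]. With only linear optimization over $\Omega$ available, the method of [Garber and Hazan 16] converges linearly for smooth strongly convex objectives, at a rate that depends polynomially on $n$ and on the geometry of the polytope.

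For a single fixed number, rounding to a randomly shifted grid is the classical device of dithering [Schuchman 64]. Random step functions with prescribed one-point distributions also appear in perfect sampling [Wilson 00]. The difficulty here is that the numbers being rounded solve an optimization problem that depends on all of the grids. Our proof combines two classical ideas: Lindeberg's replacement of one variable at a time, and the description of a scalar minimizer by the sign of a derivative, as in [Huber 64].

## 3. A Randomly Shifted Approximation

Fix mesh widths $\delta_j>0$, and draw independent offsets $\omega_j$, uniform on $[0,\delta_j)$. Let $f_j^{PL}$ interpolate $f_j$ on the mesh $\omega_j+\delta_j\mathbb Z$. The approximating problem is

$$\min \Phi(x):=\sum_j f_j^{PL}(x_j)\quad s.t.\quad x\in\Omega, \tag{PLP}$$

and $\hat x$ denotes its solution of minimum norm. We also define

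$$\bar f_j(t):=\frac1{\delta_j}\int_{-\delta_j/2}^{\delta_j/2}f_j(t+u)\,du .$$

Throughout, $\xi$ has independent coordinates, with $\xi_j$ uniform on $[-\delta_j/2,\delta_j/2]$.

**Example 1:** Let $n=k+1$ with $k>4$, let $g=0$, and let $\Omega$ consist of the points $t(\sqrt k,1,\dots,1)$. Then $x^*=0$. Use the fixed mesh $\delta(\frac14+\mathbb Z)$ for every variable. For $0\le t<\delta/4$ the derivative of $\Phi$ along $\Omega$ is at most $kt+\sqrt k\,\delta/2-k\delta/4$. Every solution therefore has $x_1\ge(\sqrt k/4-1/2)\delta$. With random offsets, Corollary 3.2 shows that $\hat x_1$ has mean $0$ and variance $\delta^2/24$.

We begin with the general principle.

**Theorem 3.1** Let $\Psi$ be a closed proper convex function on $R^n$. Let $\phi_1,\dots,\phi_n$ be independent random convex functions from $R$ to $R$, and let $\tilde\phi_1,\dots,\tilde\phi_n$ be a second such family. Suppose that for each $j$ and each fixed $t$, the right derivatives $\phi_j'(t)$ and $\tilde\phi_j'(t)$ have the same distribution. If

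$$\Psi(x)+\sum_j\phi_j(x_j)\qquad\text{and}\qquad\Psi(x)+\sum_j\tilde\phi_j(x_j)$$

have minimizers almost surely, then their minimizers of minimum norm have the same distribution.

Proof: Assume first that $\Psi$ is strongly convex, so that all minimizers below exist and are unique. Take the two families independent of each other. It suffices to show that replacing one $\phi_j$ by $\tilde\phi_j$ preserves the distribution of the minimizer.

Condition on the other $n-1$ functions, and let $F$ be their sum with $\Psi$. Define

$$v(t):=\min\{F(x)\mid x_j=t\},$$

and for $t\in\operatorname{dom}v$ let $X(t)$ be the unique point attaining this minimum. Neither $v$ nor $X$ depends on $\phi_j$. The minimizer of $F(x)+\phi_j(x_j)$ is $X(\hat t)$, where $\hat t$ minimizes the strictly convex function $v+\phi_j$. For $t\in\operatorname{dom}v$,

$$\hat t\le t\iff \phi_j'(t)\ge -v'(t),$$

where $v'$ is the right derivative, possibly infinite. For $t\notin\operatorname{dom}v$ the event $\hat t\le t$ does not depend on $\phi_j$. Hence the replacement preserves the distribution function of $\hat t$, and with it the distribution of $X(\hat t)$.

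For general $\Psi$, apply this to $\Psi+\eta\|x\|^2$ and let $\eta\to0^+$. In each of the two problems the regularized minimizer converges almost surely to the minimizer of minimum norm. □

**Corollary 3.2** If both problems have solutions almost surely, then $\hat x$ has the same distribution as the minimum-norm solution of

$$\min\sum_j\bar f_j(x_j+\xi_j)\quad s.t.\quad x\in\Omega .$$

In particular, for PP, $\hat x$ has the distribution of $\Pi(g+\xi)$.

Proof: For fixed $t$, the midpoint of the mesh interval containing $t$ is distributed as $t+\xi_j$. The slope of $f_j^{PL}$ on an interval with midpoint $u$ is

$$\frac{f_j(u+\delta_j/2)-f_j(u-\delta_j/2)}{\delta_j}=\bar f_j'(u).$$

Apply Theorem 3.1 with $\Psi$ the indicator of $\Omega$. For PP both objectives are coercive, $\bar f_j-f_j$ is constant, and $\xi$ is symmetric. □

Until Theorem 3.6 we take $\delta_j=\delta$ for all $j$. The fluctuations of the solution then depend neither on the dimension nor on the constraints.

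**Lemma 3.3** Suppose that each $f_j$ is differentiable and that the difference quotients of $f_j'$ lie in $[\mu,L]$, with $\mu>0$. Then for every unit vector $a$ and every $\tau>0$,

$$\Pr\left[a\cdot(\hat x-E\hat x)\ge\tau\delta\sqrt{L/\mu}\right]\le e^{-\pi\tau^2}.$$

Proof: Let $x(\xi)$ solve the problem of Corollary 3.2. Suppose that a change $\Delta\xi$ produces a change $\Delta x$. Adding the two optimality conditions gives

$$\sum_jD_j(\Delta x_j+\Delta\xi_j)\Delta x_j\le0$$

for some $D_j\in[\mu,L]$. By the Cauchy-Schwarz inequality, $\sum D_j\Delta x_j^2\le\sum D_j\Delta\xi_j^2$. Thus $x(\cdot)$ is $\sqrt{L/\mu}$-Lipschitz.

The normal distribution function expresses $\xi$ as a $\delta/\sqrt{2\pi}$-Lipschitz image of a standard Gaussian vector. A $\lambda$-Lipschitz function of such a vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\lambda^2)}$ [Ledoux 01]. □

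It remains to locate the mean. Write $\bar x(c):=E\,\Pi(c+\xi)$.

**Lemma 3.4** If $\Omega$ has rank at most $m$, then $\|\bar x(g)-x^*\|\le\delta\sqrt{m/12}$.

Proof: Let $V_0$ be the lineality space of $\Omega$, and let $\Omega_1=\Omega\cap V_0^\perp$. The set $\Omega_1$ is parallel to a subspace $V_1$ of dimension at most $m$. With $P_0$, $P_1$, $\Pi_1$ the projections onto $V_0$, $V_1$, $\Omega_1$, we have

$$\Pi(g+\xi)=P_0g+P_0\xi+\Pi_1(g+P_1\xi).$$

The term $P_0\xi$ has mean zero, $\Pi_1$ is nonexpansive, and $E\|P_1\xi\|^2\le m\delta^2/12$. □

**Example 2:** The factor $\sqrt m$ is necessary, even for a single coordinate. Let $m\ge16$, $g=0$ and

$$\Omega=\Big\{(x_0,\dots,x_m)\ \Big|\ x_1,\dots,x_m\ge0,\ \ x_0=\sum_{j\ge1}x_j/\sqrt m\Big\}.$$

The point $x=\Pi(\xi)$ satisfies $x_j=(\xi_j-(x_0-\xi_0)/\sqrt m)_+$ for $j\ge1$. Put $Y=\sum_{j\ge1}(\xi_j-\delta/4)_+/\sqrt m$. If $x_0\le\delta\sqrt m/8$ then $x_0\ge Y$, and otherwise $x_0\ge Y/2$. Hence $Ex_0\ge EY/2=\delta\sqrt m/64$.

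There is a second way to control the mean, which works for every $\Omega$. If $g$ is itself random, we round it first and let the randomness of the mesh stand in for the discarded digits. The next theorem covers both situations. It applies to all nearly optimal points, as the algorithm will require.

**Theorem 3.5** Let $\Phi$ be the randomly shifted interpolant of $\frac12\|x-c\|^2$. Let $0<\beta<1$ and $\tau=\sqrt{\ln(2n/\beta)/\pi}$. Assume one of the following:

(F) $c=g$, $\Omega$ has rank at most $m$, and $\Lambda:=1+\tau+\sqrt{m/12}$.

(R) $g$ is uniform on the cube with center $c$ and side $\delta$, and $\Lambda:=1+2\tau$.

Then with probability at least $1-2\beta$, every $z\in\Omega$ satisfies

$$\|z-x^*\|_\infty\le\Lambda\delta+\frac{\Phi(z)-\min_\Omega\Phi}{\delta}. \tag{3.1}$$

Proof: Fix $j$. Up to a constant, $\Phi(x)-\delta x_j$ is the interpolant for the data $c+\delta e_j$, where $e_j$ is the $j$th unit vector. Let $x'$ be its minimum-norm minimizer over $\Omega$. By Corollary 3.2, $Ex'=\bar x(c+\delta e_j)$, and this is within $\delta$ of $\bar x(c)$. By Lemma 3.3,

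$$x'_j\le\bar x_j(c)+(1+\tau)\delta$$

except with probability $\beta/(2n)$. For all $z\in\Omega$,

$$\Phi(z)-\delta z_j\ \ge\ \Phi(x')-\delta x_j'\ \ge\ \min_\Omega\Phi-\delta x_j' .$$

Apply this for every $j$, and also with $-e_j$ in place of $e_j$. With probability at least $1-\beta$ we obtain, for all $z\in\Omega$,

$$\|z-\bar x(c)\|_\infty\le(1+\tau)\delta+(\Phi(z)-\min_\Omega\Phi)/\delta .$$

In case (F), Lemma 3.4 completes the proof. In case (R), $x^*$ is distributed as $\Pi(c+\xi)$. Lemma 3.3 then gives $\|x^*-\bar x(c)\|_\infty\le\tau\delta$ with probability at least $1-\beta$. □

For equality constraints we can also identify the optimal basis.

**Theorem 3.6** Consider PP with $\Omega=\{x\mid Ax=b\}$, where $A$ is $k\times n$ of rank $k$, and with arbitrary widths $\delta_j$. Almost surely PLP has a unique solution, and the set $\mathcal B$ of indices $j$ for which $\hat x_j$ is not a mesh point is a basis of $A$. Moreover, $\mathcal B$ is independent of $\hat x$, and

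$$\Pr[\mathcal B=B]=\frac{\det(A_B)^2}{\det(AA^T)} .$$

Proof: Let $P$ be the projection onto the row space of $A$. For $\zeta\in R^n$ put

$$x=x^*+(P-I)\zeta,\qquad y=x^*+P\zeta .$$

Then $x\in\Omega$, the vector $y-g$ lies in the row space, and $y-x=\zeta$. Given a basis $B$ with complement $N$, call $\zeta$ a *$B$-point* if

- $|\zeta_j|<\delta_j/2$ for all $j$,
- $x_j$ is a mesh point for $j\in N$, and
- $y_j$ is the midpoint of a mesh interval for $j\in B$.

At a $B$-point, $y_j-g_j$ is the derivative of $f_j^{PL}$ at $x_j$ for $j\in B$. For $j\in N$ it is interior to the subdifferential. Thus $x$ solves PLP, and every solution agrees with $x$ on $N$ and hence everywhere. The solution determines $B$ and $y_B$, and $y_B$ determines $y$. Consequently there is at most one pair $(B,\zeta)$.

The affine map $\zeta\mapsto(y_B,x_N)$ has the matrix

$$\begin{pmatrix}P_{BB}&P_{BN}\\ P_{NB}&P_{NN}-I\end{pmatrix}.$$

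Since $P$ has rank $k$, the Schur complement of $P_{BB}$ is $-I$. The determinant therefore has absolute value $\det P_{BB}=\det(A_B)^2/\det(AA^T)$.

The last two conditions on a $B$-point say that $(y_B,x_N)$ lies in a uniformly shifted lattice of cell volume $\prod\delta_j$. For a Borel subset $Z$ of the box $|\zeta_j|<\delta_j/2$, the expected number of $B$-points in $Z$ is thus

$$\det P_{BB}\cdot\operatorname{vol}(Z)\Big/\prod_j\delta_j .$$

This expectation is a probability, because there is at most one $B$-point. By the Cauchy-Binet formula these probabilities, for the full box, sum to $1$. Their product form gives the independence. □

Let $A$ be the node-arc matrix of a connected network with one row deleted, and take $b=0$, $g=0$ and $\delta_j=1$. Since $\|\hat x\|\le\sqrt n/2$, finitely many segments suffice. A single minimum-cost circulation problem then has an exactly uniform spanning tree as its optimal basis. The closest antecedents known to us are the decomposition of the Jacobian of a graph into cells indexed by spanning trees [An, et al. 14], and a Markov chain for determinantal sampling that solves a linear program at every step [Gautier, et al. 17].

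## 4. A Trust Region Algorithm

The outer loop below halves the mesh width, as in the scaling method of [Hochbaum and Shanthikumar 90]. The inner loop uses a trust region so small that it contains only two segments. We assume that $\Omega$ is a polyhedron and that a point $x^0\in\Omega$ is given. There are two settings, and in each $\Lambda$ is taken from the corresponding case of Theorem 3.5.

(F) The point $g\ne x^0$ is arbitrary, and a bound $m$ on the rank of $\Omega$ is given.

(R) $\Omega\subseteq[0,1]^n$ is arbitrary, and $g$ is drawn uniformly from a given cube $W\subseteq[0,1]^n$ of side $w$. The set $\Omega$ does not depend on $g$.

**Algorithm RMTR**

**step 0: initialization:**

- Select $\beta$ and the number $K$ of stages, and set $x\leftarrow x^0$.
- In (F), set $q\leftarrow2(\Lambda+1)$ and $\delta\leftarrow\|x^0-g\|/q$.
- In (R), set $q\leftarrow\max\{2(\Lambda+1),1/w\}$ and $\delta\leftarrow w$.

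Perform steps 1 to 3 a total of $K$ times.

**step 1: build the approximation:**

- Set $\alpha\leftarrow q\delta$ and $Q\leftarrow\{z\mid\|z-x\|_\infty\le2\alpha\}$.
- In (F), set $c\leftarrow g$. In (R), partition $W$ into cubes of side $\delta$, and let $c$ be the center of the one containing $g$.
- Draw new offsets, and let $\Phi$ interpolate $\frac12\|\cdot-c\|^2$.

**step 2: solve two-segment subproblems:**

- Set $z\leftarrow x$.
- Repeat $\lceil8q\ln(2nq^2)\rceil$ times: replace $z$ by a minimizer of $\Phi$ over $\{z'\in\Omega\cap Q\mid\|z'-z\|_\infty\le\delta/2\}$.

**step 3: refine the mesh:**

- Set $x\leftarrow z$ and $\delta\leftarrow\delta/2$.

Remarks:

1) An interval of length $\delta$ has at most one mesh point in its interior. Each subproblem in step 2 thus has at most two segments per variable.

2) Alternatively, step 2 may minimize $\Phi$ over $\Omega\cap Q$ directly. This is a single subproblem with at most $4q+2$ segments.

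3) No dual variables are needed. If $\Omega$ is a product, as in multicommodity problems, every subproblem splits into independent blocks.

The next lemma describes one stage.

**Lemma 4.1** Suppose that $\|x-x^*\|_\infty\le\alpha$ and $f(x)-f^*\le n\alpha^2$ in step 1, and that (3.1) holds. Then either version of step 2 produces a point satisfying the same two bounds with $\alpha/2$ in place of $\alpha$.

Proof: Note that $\delta\le\alpha/4$ and $\|c-g\|_\infty\le\delta/2$. The interpolation error lies between $0$ and $n\delta^2/8$, so for all $z,z'$,

$$\left|[\Phi(z)-\Phi(z')]-[f(z)-f(z')]\right|\le n\delta^2/8+(n\delta/2)\|z-z'\|_\infty . \tag{4.1}$$

By (3.1), a minimizer $\hat x$ of $\Phi$ over $\Omega$ is within $\alpha/2$ of $x^*$ in the maximum norm. Hence $\hat x\in Q$, and (4.1) gives

$$\Phi(x)-\Phi(\hat x)\le2n\alpha^2=2nq^2\delta^2 .$$

For $z\in\Omega\cap Q$, the point $z+(\hat x-z)/(8q)$ is feasible in the next subproblem. By convexity, each subproblem multiplies $\Phi(z)-\Phi(\hat x)$ by at most $1-1/(8q)$. At the end of step 2 this difference is at most $\delta^2$, and in the version of Remark 2 it is zero.

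Now (3.1) gives $\|z-x^*\|_\infty\le(\Lambda+1)\delta\le\alpha/2$. Finally, (4.1) gives

$$f(z)-f^*\le\delta^2+n\delta^2/8+n\delta\alpha/4\le n\alpha^2/4 . \qquad □$$

**Theorem 4.2** Let $0<\epsilon,\beta_0<1/2$, and define

$$\begin{array}{llll}
\text{in (F):}&\ell=\ln\dfrac{n}{\epsilon\beta_0},&S=\sqrt{m+\ell},&D=\|x^0-g\|;\\[2ex]
\text{in (R):}&\ell=\ln\dfrac{n}{w\epsilon\beta_0},&S=1/w+\sqrt\ell,&D=1.
\end{array}$$

For suitable $K$ and $\beta$, with probability at least $1-\beta_0$, Algorithm RMTR returns $x\in\Omega$ with

$$\|x-x^*\|\le\epsilon D\qquad\text{and}\qquad f(x)-f^*\le\epsilon^2D^2 .$$

It uses $O(S\ell^2)$ two-segment subproblems, or $O(\ell)$ subproblems with $O(S)$ segments. The constants are absolute. In (R) the probability includes the choice of $g$.

Proof: Take $K=\lceil C\ell\rceil$ with a large absolute constant $C$, and $\beta=\beta_0/(2K)$. Then $q=O(S)$ and $\ln(2nq^2)=O(\ell)$, which gives the counts.

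The two bounds of Lemma 4.1 hold initially. In (F) this is because $\|x^0-x^*\|\le\|x^0-g\|=\alpha$. In (R) it is because $\alpha\ge1$ and all points lie in the unit cube.

Theorem 3.5 applies at each stage. In (R), conditionally on $c$, the point $g$ is uniform on the cube of side $\delta$ centered at $c$. By a union bound, (3.1) holds at all stages with probability at least $1-\beta_0$. Lemma 4.1 then halves $\alpha$ a total of $K$ times. The initial $\alpha$ is $D$ in (F) and $O(\sqrt\ell)$ in (R), so the final value satisfies $\sqrt n\,\alpha\le\epsilon D$. □

In particular, $O(\ell^{5/2})$ two-segment subproblems suffice for every affine set. The same is true for every polytope in the unit cube when $g$ is uniform on that cube. In setting (F) the result extends to nonseparable objectives.

**Corollary 4.3** Let $F$ be $\mu$-strongly convex on $R^n$ with an $L$-Lipschitz gradient, and let $\Omega$ be a polyhedron of rank at most $m$. Let $0<\epsilon,\beta_0<1/2$, and put

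$$\kappa=L/\mu,\qquad\Gamma=\|\nabla F(x^0)\|^2/(2\mu),\qquad\ell=\ln(n\kappa/(\epsilon\beta_0)).$$

With probability at least $1-\beta_0$, a point $x\in\Omega$ with $F(x)-\min_\Omega F\le\epsilon\Gamma$ can be found with $O(\sqrt\kappa\,\ell^3\sqrt{m+\ell})$ two-segment subproblems.

Proof: Write $F^*=\min_\Omega F$, and note that $F(x^0)-F^*\le\Gamma$. Use the accelerated projected gradient method with step $1/L$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose that each projection is feasible and has error at most $\eta/L$ in the objective of PP. Summing the geometric series in [Schmidt, et al. 11, Proposition 4] gives

$$\sqrt{F(x^i)-F^*}\le(1-\kappa^{-1/2})^{i/2}\sqrt{2\Gamma}+5\kappa\sqrt\eta .$$

With $\eta=\epsilon\Gamma/(100\kappa^2)$, it suffices to take $\lceil\sqrt\kappa\ln(8/\epsilon)\rceil$ iterations.

The same bound and strong convexity keep all iterates within $O(\sqrt{\Gamma/\mu})$ of $x^0$, and hence also all points to be projected. Theorem 4.2, started from $x^0$, supplies each projection with $O(\ell^2\sqrt{m+\ell})$ subproblems. A union bound covers the failures. □

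## 5. A Lower Bound for Deterministic Methods

We now show that no deterministic choice of meshes, slopes and trust regions achieves the bound of Theorem 4.2. Let $\Omega$ be an unknown linear subspace $U$, and let $x^0=0$. A method knows $g$, but learns about $U$ only by submitting $s$-segment functions $\Phi$ of its choice. It receives a minimizer $x\in U$ and a multiplier $y\in U^\perp\cap\partial\Phi(x)$. If the subproblem is infeasible, it receives a vector $y\in U^\perp$ that is negative on $\operatorname{dom}\Phi$.

The proof constructs the answers adaptively, in the manner of [Nemirovski and Yudin 83]. The first lemma says that level sets of $s$-segment functions remain far from round after a few linear restrictions.

**Lemma 5.1** Let $\Phi=\sum\phi_j$ be an $s$-segment function. Let $N\subseteq R^n$ be a subspace of codimension at most $p$, where $1\le p\le n/48$. Let $C$ be a polyhedron with $C+N=C$, and let $X=\{x\in C\mid\Phi(x)\le t\}$. Suppose that $x^c\in C$, $\Phi(x^c)<t$, and

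(i) $\|d\|\le R$ whenever $d\in N$ and $x,x+d\in X$;

(ii) for each unit vector $b\in N$, some $x\in X$ has $b\cdot(x-x^c)\ge r>0$.

Then $R/r\ge(n/(48p))^{1/(2s)}/1536$.

Proof: *Centering.* Let $J$ index the coordinates that are not constant on $X$. By (ii), no nonzero vector of $N$ vanishes on $J$, so $|J|\ge n-p$. Restrict $C$ by fixing the other coordinates at their values on $X$. All displacements below are supported on $J$.

Put $\nu=4n-|J|$ and $\bar\Phi(x,\alpha)=\frac12[\Phi(x+\alpha)+\Phi(x-\alpha)]$. Maximize

$$\sum_{j\in J}\ln\alpha_j+\nu\ln(t-\bar\Phi(x,\alpha))$$

over $x\in C$ and $\alpha$ supported on $J$. The domain is bounded. It is nonempty, as one sees by averaging $x^c$ with a relative interior point of $X$ and taking $\alpha$ small. Thus a maximizer $(x,\alpha)$ exists, and $x\in X$.

Rescale $\Phi$ and $t$ so that $t-\bar\Phi(x,\alpha)=\nu$. The optimality conditions give $a^\pm\in\partial\Phi(x\pm\alpha)$ with $a_j^+-a_j^-=2/\alpha_j$ for $j\in J$. The average $a=(a^++a^-)/2$ satisfies $a\cdot(x'-x)\ge0$ for all $x'\in C$.

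For signs $\varepsilon_j$ to be chosen below, write $d_j=\varepsilon_j\alpha_j\zeta_j$. Define $\psi_j(\zeta_j)$ to be $\phi_j(x_j+d_j)-a_jd_j$ plus a constant, normalized by $\psi_j(1)+\psi_j(-1)=2$. Then $\pm1\in\partial\psi_j(\pm1)$. It follows that $\psi_j\le2$ on $[-1,1]$, and that $\psi_j(\zeta)\ge\max\{0,|\zeta|-1\}$ everywhere. Also,

$$\Phi(x+d)-t=\sum_J\psi_j(\zeta_j)+a\cdot d-4n .$$

Hence $x+d\in X$ implies $\sum\psi_j(\zeta_j)\le4n$. The converse holds for $d\in N$, since then $a\cdot d=0$.

*Two points on each staircase.* Put $k=\lfloor n/5\rfloor$, $E=k/(4(p+1))$ and $\theta=E^{1/s}$. Then $k\ge n/6$ and $E\ge n/(48p)\ge1$.

The graph of $\partial\psi_j$ consists of at most $2s+1$ axis-parallel pieces. Its part after $(1,1)$ and its part before $(-1,-1)$ share no piece. Choose $\varepsilon_j$ so that the former has at most $s$ pieces. Along this part, the product of the two coordinates increases from $1$ to $\infty$. While the product is in $[1,E]$, it grows by a factor of at least $\theta$ on some single piece. We obtain points $(z_j,y_j)$ and $(z_j',y_j')$ of the graph, with all coordinates at least $1$, such that

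$$z_jy_j\le E,\qquad z_j'y_j'\le E,\qquad z_j/y_j=\theta z_j'/y_j' .$$

Let $\zeta^c$ correspond to $x^c-x$. At most $n/2$ indices have $\psi_j(\zeta_j^c)>8$, so we can select $2k$ indices of $J$ with $|\zeta_j^c|\le9$. Put $\gamma_j=\alpha_j^2z_j/y_j$. Split the selected indices into sets $J_1,J_2$ of size $k$, with $\gamma_j\ge\gamma$ on $J_1$ and $\gamma_j\le\gamma$ on $J_2$ for some $\gamma>0$.

*A selection argument.* Suppose that $1\le v_j\le e_j\le E$ for $k$ indices, and let $V\subseteq R^k$ have codimension at most $p$. Consider the polytope of all $\lambda\in[0,1]^k$ such that

$$\sum\lambda_je_j=k/2,\qquad \eta:=\big((\lambda_j-\tfrac1{2e_j})v_j\big)_j\in V .$$

It contains the point $\lambda_j=1/(2e_j)$. A vertex has at most $p+1$ fractional entries, and these contribute at most $k/4$ to $\sum\lambda_je_j$. Where $\lambda_j=1$ we have $\eta_j\ge v_j/2$. Therefore a vertex satisfies

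$$\sum e_j\eta_j^2/v_j^2\ge k/16 . \tag{5.1}$$

*A long chord.* Apply this on $J_1$ with $v_j=z_j$ and $e_j=z_jy_j$, requiring $d:=(\varepsilon_j\alpha_j\eta_j)\in N$. By convexity, $\psi_j(\lambda_jz_j)\le2+\lambda_je_j$, and hence $\psi_j(\eta_j/2)\le2+\lambda_je_j/2$. The remaining indices have $\psi_j(0)\le2$. The total is at most $2n+k/4$, so $x+d/2\in X$. By (5.1), $\|d\|^2\ge\gamma k/16$. Thus $R\ge\sqrt{\gamma k}/8$.

*A thin direction.* Apply it on $J_2$ with $v_j=y_j'$ and $e_j=z_j'y_j'$, requiring $b:=(\varepsilon_j\eta_j/\alpha_j)\in N$. By (5.1), $\|b\|^2\ge\theta k/(16\gamma)$.

Let $x+d\in X$, with coordinates $\zeta$. We have $y_j'\zeta_j\le\psi_j(\zeta_j)+e_j$ and $|\zeta_j|\le\psi_j(\zeta_j)+1$. Therefore

$$b\cdot d=\sum_{J_2}\eta_j\zeta_j\le\sum_{J_2}\left[\lambda_j(\psi_j(\zeta_j)+e_j)+\tfrac12(\psi_j(\zeta_j)+1)\right]\le6n+k .$$

Also $|b\cdot(x^c-x)|\le9\sum|\eta_j|\le9k$. By (ii), $r\le8n/\|b\|$. Combining the two estimates gives

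$$R/r\ge k\sqrt\theta/(256n)\ge\sqrt\theta/1536 . \qquad □$$

The second lemma shows that a subproblem can be answered almost uninformatively unless one of its level sets is round. Let $M$ be a Euclidean space of dimension at least $3$, let $h\in M$ be a unit vector, and let $\rho\ge1$. Write $u=u_0h+u_\perp$ with $u_\perp\perp h$. Call $u$ *flat* if $\|u_\perp\|\ge\rho|u_0|$, so that $0$ is flat.

Let $G$ be a polyhedral convex function on $M$ with compact domain. Call an orthogonal pair $(u,v)$ *decisive* if $G$ has the same minimum, possibly $+\infty$, on the span of $u$ and on $v^\perp$.

**Lemma 5.2** Suppose that there is no decisive pair of flat vectors. Then, after a possible change of sign of $h$, there are a number $t$, a number $H>0$, a subspace $N\perp h$ of codimension at most $2$, and a point $u^c$ with the following properties. With $Y=\{u\mid G(u)\le t,\ u_0\le2H\}$:

(a) $u^c\in Y$ and $G(u^c)<t$;

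(b) every chord of $Y$ parallel to $N$ has length at most $12\rho H$;

(c) for each unit vector $b\in N$, some $u\in Y$ has $b\cdot(u-u^c)\ge H/(12\rho)$.

Proof: The domain of $G$ is nonempty, since otherwise $(0,0)$ is decisive. No minimizer $u$ of $G$ is flat, since otherwise $(u,0)$ is decisive. The set of minimizers is convex, so we may assume that it lies in the cone $\|u_\perp\|<\rho u_0$. Define

$$t^*=\min\{G(u)\mid\|u_\perp\|\ge3\rho u_0\},\qquad\text{so that}\quad\min G<t^*\le G(0)\le\infty .$$

Let $Z=\{G<t^*\}$, and let $S\subseteq h^\perp$ be its image under the central projection $u\mapsto u_\perp/u_0$. The set $S$ is convex, lies in the ball of radius $3\rho$, and contains a point of norm less than $\rho$. We claim that its closure $\bar S$ contains a ball of radius $1/(2\rho)$ in $h^\perp$.

*Case 1: $t^*=G(0)$.* For a unit vector $b\perp h$, the vector $v=h/\rho-b$ is flat. If $v$ were positive on $Z$, then $(0,v)$ would be decisive. So some $w\in S$ has $b\cdot w\ge1/\rho$. This holds for every $b$, and hence $\bar S$ contains the ball of radius $1/\rho$ about $0$.

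*Case 2: $t^*<G(0)$.* The closure of $Z$ is the polytope $\{G\le t^*\}$, on which $u_0>0$. Its image is the polytope $\bar S$, which contains a point $w^*$ of norm $3\rho$. Let $e=w^*/\|w^*\|$, and call $w$ *far* if $e\cdot w\ge\rho$. Let $\chi(b)=\max_{w\in\bar S}b\cdot w$. We show that

$$\|b\|=1\text{ and }\chi(b)\text{ is attained at a far point}\ \Longrightarrow\ \chi(b)\ge1/\rho . \tag{5.2}$$

Suppose first that $|\chi(b)|<1/\rho$, with far maximizer $w$. Put $v=\chi(b)h-b$, and let $u$ minimize $G$ on the line spanned by $h+w$. Then $u$ and $v$ are flat and orthogonal, $G(u)\le t^*$, and $v$ is nonnegative on $Z$.

If $v$ is positive on $Z$, then $(u,v)$ is decisive. Otherwise $v$ vanishes at a point of $Z$, and by convexity it is nonnegative on all of $\operatorname{dom}G$. Linear programming duality gives $v'\in\partial G(u)$ with $v'\perp u$. For $\lambda\ge0$, the vector $v'-\lambda v$ is again a subgradient at $u$ orthogonal to $u$, so it forms a decisive pair with $u$. It is flat for large $\lambda$. Both alternatives contradict the hypothesis.

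Suppose next that $\chi(b)\le-1/\rho$. For every $\lambda\ge0$, the value $\chi(b+\lambda e)$ is also attained at a far point. It is positive for large $\lambda$, so it vanishes for some $\lambda$. By the preceding argument, $b+\lambda e=0$ there. But then $b=-e$ and all of $\bar S$ is far, which is false. This proves (5.2).

Now let $w'=(w^*+\zeta)/2$, where $\zeta\perp h$ and $\|\zeta\|\le1/\rho$. The segment from $w^*$ to $w'$ consists of far points. If it left $\bar S$, an inequality $b\cdot w\le\chi(b)$ with $\|b\|=1$ would be tight at the exit point and violated by $w'$. But (5.2) gives

$$b\cdot w'\le(\chi(b)+1/\rho)/2\le\chi(b).$$

This proves the claim.

Let $c$ be the center of the ball. For some $t'<t^*$, the image of $\{G\le t'\}$ contains the closed ball of radius $1/(4\rho)$ about $c$. On this ball define

$$\iota(w)=\max\{1/\lambda\mid\lambda>0,\ G(\lambda(h+w))\le t'\}.$$

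The map $u\mapsto(u_\perp/u_0,1/u_0)$ preserves convexity where $u_0>0$, so $\iota$ is concave and positive. On the concentric ball of radius $1/(8\rho)$ it therefore lies between $\iota(c)/2$ and $3\iota(c)/2$.

Take $t\in(t',t^*)$, $H=1/\iota(c)$, $u^c=H(h+c)$ and $N=\{h,c\}^\perp$. Then (a) holds. Property (b) holds because $\|u_\perp\|\le6\rho H$ on $Y$. For (c), use $u=(h+w)/\iota(w)$ with $w=c+b/(8\rho)$, for which $2H/3\le u_0\le2H$. □

**Theorem 5.3** Let $g\ne0$ and $s\ge1$. Suppose that a deterministic method submits at most $T\le10^{-7}n^{1/(2s+1)}$ $s$-segment functions. Then there are a subspace $U$ and valid answers for which its output is at distance at least $\|g\|/4$ from the projection of $g$ onto $U$.

Proof: We maintain subspaces $U^-\subseteq U^+$ such that all answers so far are valid for every subspace between them. Initially $U^-=\{0\}$ and $U^+=R^n$. Let $M=U^+\cap(U^-)^\perp$, let $g_M$ be the projection of $g$ onto $M$, and put $h=g_M/\|g_M\|$ and $\rho^2=8T$.

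Given a query $\Phi$, define

$$G(u)=\min\{\Phi(u+a)\mid a\in U^-\},\qquad u\in M .$$

Suppose that $G$ has a decisive pair $(u,v)$ of flat vectors. Add $u$ to $U^-$, and intersect $U^+$ with $v^\perp$. Then $\Phi$ has the same minimum on the two new subspaces. Answer with a minimizer in $U^-$ and a multiplier orthogonal to $U^+$, or with an infeasibility certificate orthogonal to $U^+$. The dimension of $M$ falls by at most $2$. By flatness, $\|g_M\|^2$ is multiplied by at least $1-2/\rho^2$.

Such a pair always exists. Otherwise apply Lemma 5.2, and set $C=\{x\in U^+\mid h\cdot x\le2H\}$. The set $X=\{x\in C\mid\Phi(x)\le t\}$ projects onto $Y$. Lemma 5.1 then applies with $p=2T$ and $R/r=144\rho^2=1152\,T$. The bound on $T$ gives $n/(96T)\ge(10^7T)^{2s}$. Lemma 5.1 therefore yields $R/r\ge10^7T/1536$, a contradiction.

After the last query,

$$\|g_M\|^2\ge(1-1/(4T))^T\|g\|^2\ge\tfrac34\|g\|^2 .$$

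(If there are no queries, $g_M=g$.) The projections of $g$ onto $U^+$ and $U^-$ differ by $g_M$. The output is thus at distance at least $\|g\|/4$ from one of them. □

## 6. Conclusions

With independent random offsets, the error of piecewise-linear approximation has an exact description. Whatever the convex constraints, the solution is distributed like that of a smoothed nonlinear problem with independently perturbed terms. For least squares this removes the polynomial dependence on the dimension from the proximity bound, under equality constraints for all data and under arbitrary constraints for uniformly random data.

For projection onto an affine set to constant accuracy with two segments per variable, a deterministic black-box method needs $\Omega(n^{1/5})$ linear programs. Algorithm RMTR needs $O(\log^{5/2}n)$ and succeeds with high probability. The lower bound says nothing once the number of segments is of order $\log n$, and its hard instances are not networks.

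Two questions remain open here. The first is the randomized complexity for worst-case data with many inequalities, where Example 2 shows that our proximity bound cannot be improved. The second is whether a single segment, that is, a linear model with a rectangular trust region, already allows a polylogarithmic randomized method for affine sets.
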